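# On the Worst-Case Large Deviations of Averaged Recurrence Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Bansal proposed to estimate entropy by averaging the normalized log recurrence times of $Q$ consecutive words of length $n$. They proved an error bound $e^{-cn}$ for exponentially $\phi$-mixing sources and conjectured a faster rate. We determine how much faster a rate can be guaranteed. Suppose the source is $\phi$-mixing in both directions at exponential rate $\gamma$, and $Q$ is of polynomial order with $Q/n\to\infty$. Then an error larger than $\epsilon$ has probability at most $\exp(-(2+o(1))\sqrt{\gamma\epsilon nQ})$. We construct a six-letter source that attains this bound, including the constant. We obtain the analogous sharp result for stretched exponential mixing rates, and show that truncating the recurrence times removes the square root.

## I. Introduction

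The recurrence time $R_n$ of a word of length $n$ in a stationary ergodic source grows exponentially, and the exponent is the entropy rate $H$. This was shown by Wyner and Ziv [1] and Ornstein and Weiss [2]. Kontoyiannis [3] studied the fluctuations of $\log R_n$ by comparing it with the information content of the word.

Large deviations of $\frac1n\log R_n$ were considered by Chazottes and Ugalde [4] for Gibbsian sources. Jain and Bansal [5] proved exponential bounds for exponentially $\phi$-mixing sources with exponential rates for entropy. Later, Abadi, Amorim, Chazottes and Gallo [6] computed the $L^q$-spectrum of $R_n$ for a class of equilibrium states, and Cuneo and Raquépas [7] proved a full large deviation principle under decoupling conditions. These results concern a single recurrence time.

An estimator would normally average many recurrence times, as Maurer's test statistic does [8]. Jain and Bansal proposed the average $J_n$ of $\frac1n\log R_n$ over $Q$ consecutive positions, with $Q$ of polynomial order in $n$. A union bound gave them
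$$P(|J_n-H|>\epsilon)\le 2Qe^{-I(\epsilon)n},$$
which gains nothing from averaging. They conjectured a faster rate in [5, Remark 5], and again in [9]. The $Q$ positions contain about $Q/n$ disjoint words, each of which errs with probability $e^{-cn}$. One might therefore expect the bound $e^{-cQ}$.

In this paper we show that, when $Q/n\to\infty$, the conjecture is true but the bound $e^{-cQ}$ is false. For mixing rate $\gamma$, the worst-case exponent is asymptotic to $2\sqrt{\gamma\epsilon nQ}$. The reason is that a source can produce $L$ consecutive words, each of probability at most $e^{-t}$, with total probability about $e^{-t-\gamma L}$. Such a stretch raises $J_n$ by about $tL/(nQ)$, and the minimum of $t+\gamma L$ subject to $tL=\epsilon nQ$ is $2\sqrt{\gamma\epsilon nQ}$.

Square root exponents caused by a trade-off between height and duration are known for sums of a fixed unbounded observable. Merlevède, Peligrad and Rio [10] proved upper bounds of this kind, and Nicol and Török [11] proved lower bounds for expanding maps. Here the alphabet is finite, the summands depend on $n$ and on the whole past, and we identify the constant. Our example colors random clusters independently, as in Häggström's model [12]. Sources with superexponentially rare words also appear in [7, Sec. 2.5].

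Section II gives definitions and four lemmas. The main theorems are stated in Section III and proved in Section IV, which contains the example. Section V treats a truncated estimator, and Section VI concludes.

## II. Preliminaries

Let $X=\{X_i\}_{i\in\mathbb Z}$ be a stationary ergodic source with finite alphabet $\mathcal A$ and entropy rate $H$. Logarithms are natural. We write $\sigma_i^j$ for the sigma field generated by $X_i^j$, and $P(u)=P(X_1^n=u)$ for $u\in\mathcal A^n$. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\phi(l)$ be the least number such that
$$|P(A\cap B)-P(A)P(B)|\le\phi(l)\min\{P(A),P(B)\}\qquad\forall A\in\sigma_{-\infty}^0,\ B\in\sigma_l^\infty .$$
The source is *$\phi$-mixing* if $\phi(l)\to0$. As in [5], this is mixing in both directions.

The *window* at position $i$, its information content and its recurrence time are
$$W_i=X_{i+1}^{i+n},\qquad Y_i=-\log P(W_i),\qquad R_{n,i}=\min\{r\ge1:W_{i-r}=W_i\}.$$
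For a sequence of positive integers $Q=Q(n)$, the estimator of [5] is
$$J_n=\frac1{nQ}\sum_{i=1}^Q\log R_{n,i}.$$

**Definition:** For $\gamma>0$ and $0<b\le1$, let $\mathcal M(\gamma,b)$ be the class of finite-alphabet stationary sources with
$$\liminf_{l\to\infty}\ l^{-b}\log\frac1{\phi(l)}\ \ge\ \gamma .$$

Put
$$\kappa=b^b(1-b)^{1-b},\qquad \Gamma_n=\kappa\gamma n^{b-1},$$
where $\kappa=1$ if $b=1$. For $b<1$, the weighted arithmetic-geometric mean inequality applied to $x/b$ and $n/(1-b)$ gives
$$\Gamma_n\,(x+n)\ge\gamma x^b\qquad\forall x\ge0.\tag{1}$$
For $b=1$ this inequality is immediate.

The following lemmas hold for every $\phi$-mixing source and are proved in the Appendix. Lemma 2 is a crude relative of the hitting time estimates of Abadi [13]. Lemma 3 uses the standard method of sets built up from typical words [14].

**Lemma 1:** Let $S\subset\mathcal A^n$ and let $I$ be a finite interval of integers. Put $N(I)=\#\{i\in I:W_i\in S\}$. Let $d\ge1$, $D=n-1+d$ and $\theta\ge\phi(d)+P(N(I)\ge1)$. If $A\in\sigma_{-\infty}^{\min I+n}$ or $A\in\sigma_{\max I+1}^\infty$, then for all integers $h\ge0$,
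$$P(A,\ N(I)>hD)\le\theta^h\,P(A,\ N(I)\ge1).$$

**Lemma 2:** For all large $n$ and all $Q$,
$$P\big(\log R_{n,i}>Y_i+\log(n^4Q)\text{ for some }1\le i\le Q\big)\le e^{-nQ}.$$

**Lemma 3:** For every $\delta>0$ there is $c>0$ such that, for all large $n$:

1. $P(Y_0>n(H+\delta))\le e^{-cn}$.
2. If $S\subset\mathcal A^n$ is a $\sigma_{-\infty}^0$-measurable random set with $|S|\le e^{n(H-\delta)}$, then $P(W_0\in S\mid\sigma_{-\infty}^0)\le e^{-cn}$ a.s.

**Lemma 4:** For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$ and all $Q$,
$$P\big(\#\{1\le i\le Q:\log R_{n,i}\le n(H-\delta)\}>\delta Q\big)\le e^{-c(n+Q)}.\tag{2}$$
If $X\in\mathcal M(\gamma,b)$, then also
$$P\big(\#\{1\le i\le Q:Y_i>n(H+\delta)\}>\delta Q\big)\le e^{-c(n+Qn^{b-1})}.\tag{3}$$

**Remark 1:** Lemma 3 with $S=\{u:P(u)>e^{-n(H-\delta)}\}$ shows that a $\phi$-mixing source has exponential rates for entropy. Hence the sources covered by [5, Proposition 1] are exactly those in $\bigcup_{\gamma>0}\mathcal M(\gamma,1)$.

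## III. Main Theorems

Throughout, $\gamma>0$ and $0<b\le1$.

**Theorem 1:** Let $X\in\mathcal M(\gamma,b)$, $\epsilon>0$ and $\log Q=o(n)$.

1. For some $c>0$ and all large $n$, $P(|J_n-H|>\epsilon)\le e^{-cn}$.
2. If $Q/n^{2-b}\to\infty$, then
$$\liminf_{n\to\infty}\frac{-\log P(|J_n-H|>\epsilon)}{\sqrt{n^bQ}}\ge2\sqrt{\kappa\gamma\epsilon}.$$

**Theorem 2:** There is a source $X^*\in\mathcal M(\gamma,b)$ on six letters with the following properties, for every $\epsilon>0$ and every $Q$ of polynomial order.

1. If $Q=O(n^{2-b})$, then $P(J_n>H+\epsilon)\ge e^{-Cn}$ for some $C$ and all large $n$.
2. If $Q/n^{2-b}\to\infty$, then
$$\lim_{n\to\infty}\frac{-\log P(J_n>H+\epsilon)}{\sqrt{n^bQ}}=2\sqrt{\kappa\gamma\epsilon}.$$

Together, the two theorems give the exact worst case.

**Theorem 3 (Square Root Law for Averaged Recurrence Times):** If $\epsilon>0$, $Q$ is of polynomial order and $Q/n^{2-b}\to\infty$, then
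$$\min_{X\in\mathcal M(\gamma,b)}\ \liminf_{n\to\infty}\frac{-\log P(|J_n-H|>\epsilon)}{\sqrt{n^bQ}}=2\sqrt{b^b(1-b)^{1-b}\,\gamma\epsilon}.$$

**Remark 2:** Take $b=1$. By Remark 1, Theorem 1 proves the conjecture of [5] for every source considered there, provided $Q/n\to\infty$. The source $X^*$ satisfies all hypotheses of [5, Proposition 1], so those hypotheses imply no better exponent. When $Q=O(n)$, at most the constant in the exponent of [5] can be improved over this class.

For $b<1$, the order of the worst-case exponent improves only when $Q$ is much larger than $n^{2-b}$. Thus, when $b$ is small, averaging nearly $n$ disjoint windows can leave the exponent of order $n$.

## IV. Proofs

**Proof of Theorem 1:** Outside the event in (2), we have $J_n\ge(1-\delta)\max\{H-\delta,0\}$. Taking $\delta$ small gives
$$P(J_n<H-\epsilon)\le e^{-c(n+Q)}.\tag{4}$$
Since $\log(n^4Q)=o(n)$, Lemmas 2 and 3 give $P(J_n>H+\epsilon)\le e^{-nQ}+Qe^{-cn}$. This proves part 1.

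Now assume $Q/n^{2-b}\to\infty$. Then
$$n=o\big(\sqrt{n^bQ}\big),\qquad \sqrt{n^bQ}=o\big(Qn^{b-1}\big).\tag{5}$$
So the events in Lemma 2, (3) and (4) are negligible at the scale of part 2.

Fix $\eta\in(0,\frac12)$. Choose $\beta>0$ with $\beta^b/(1+\beta)\ge(1-\eta)\kappa$. For $b<1$ one can take $\beta=b/(1-b)$, and for $b=1$ any large $\beta$. Set
$$d=\lceil\beta n\rceil,\qquad D=n-1+d,\qquad\Gamma'=(1-2\eta)\Gamma_n,$$
$$M=\log|\mathcal A|+\gamma\beta^b+1,\qquad S=\{u\in\mathcal A^n:P(u)<e^{-Mn}\}.$$
For large $n$ we have $QP(S)\le e^{-\gamma\beta^bn}$. Also $D\le(1+\beta)n$, so $\Gamma'D\le\frac{1-2\eta}{1-\eta}\gamma\beta^bn^b$. Hence, for large $n$,
$$\phi(d)+QP(S)\le e^{-(1-o(1))\gamma\beta^bn^b}\le e^{-\Gamma'D}=:\theta .$$
Lemma 1 therefore applies with this $\theta$ to every subinterval of $[1,Q]$.

Let $N=N([1,Q])$ and $Y^*=\max_{1\le i\le Q}Y_i$. Choose $\delta\in(0,1)$ with $\delta(1+M)\le\eta\epsilon/2$. Outside the events in Lemma 2 and (3),
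$$nQJ_n\le Q\log(n^4Q)+nQ(H+\delta)+\delta Q\cdot Mn+NY^*.$$
There, for large $n$, the inequality $J_n>H+\epsilon$ forces $NY^*\ge(1-\eta)\epsilon nQ$. In particular $N\ge1$, and
$$Y^*+\Gamma'N\ge2\sqrt{\Gamma'NY^*}\ge y:=2\sqrt{(1-\eta)(1-2\eta)\kappa\gamma\epsilon\, n^bQ}.\tag{6}$$

Suppose $N\ge1$ and (6) holds. Let $i$ be a position where $Y^*$ is attained, and let $u=W_i$. Then $u\in S$. Put
$$h_1=\lceil N([1,i])/D\rceil-1,\qquad h_2=\lceil N([i,Q])/D\rceil-1.$$
Since $N\le(h_1+h_2+2)D$, inequality (6) gives
$$\theta^{h_1+h_2}P(u)\le e^{-y+2\Gamma'D}.\tag{7}$$
For any fixed $(i,u,h_1,h_2)$,
$$\begin{aligned}
&P\big(W_i=u,\ N([1,i])>h_1D,\ N([i,Q])>h_2D\big)\\
&\qquad\le\theta^{h_1}P\big(W_i=u,\ N([i,Q])>h_2D\big)&&(a)\\
&\qquad\le\theta^{h_1+h_2}P(u).&&(b)
\end{aligned}$$
Step $(a)$ is Lemma 1 on $[1,i]$, applied to an event in $\sigma_{i+1}^\infty$. Step $(b)$ is Lemma 1 on $[i,Q]$, applied to $\{W_i=u\}\in\sigma_{-\infty}^{i+n}$.

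There are at most $Q^3|\mathcal A|^n$ quadruples, and $\Gamma'D=O(n)$. Summing over the quadruples that satisfy (7) gives a probability at most $e^{-y+O(n)}$. By (5), part 2 follows on letting $\eta\to0$. ∎

**Construction of $X^*$:** The source has two tracks, $X_i^*=(U_i,V_i)\in\{0,1,2\}\times\{0,1\}$. The first track marks out parity checks on the second. A check is almost always even, so a window that shows an odd check has a very long recurrence time. Neighboring checks share their parity, so one rare event can affect many windows.

Let $q=e^{-2\gamma}$. The $U_i$ are i.i.d., with $P(U_i=0)=q$ and $P(U_i=1)=P(U_i=2)=(1-q)/2$. For integers $j\ge j_0$, put
$$m_j=\lfloor e^{\sqrt j}\rfloor,\qquad n_j=jm_j,\qquad g_j=\Gamma_{n_j}m_j=\kappa\gamma j^{b-1}m_j^b .$$
A *type* is a pair $\tau=(j,v)$ with $j\ge j_0$ and $1\le v\le j$. Its parameters are
$$k_\tau=\lceil g_j/(2\gamma)\rceil+v,\qquad t_\tau=\exp(vj^{-1/4}).$$
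Thus $q^{k_\tau}\le e^{-g_j}$. The difference $g_{j+1}-g_j\sim bg_j/(2\sqrt j)$ grows faster than $j$. We can therefore fix $j_0$ so large that the $k_\tau$ are all distinct and
$$2\le k_\tau\le m_j-2,\qquad m_jq^{k_\tau}\le\tfrac12.\tag{8}$$

For each type $\tau=(j,v)$ and each $1\le s\le j$, choose a *label* $w(\tau,s)\in\{1,2\}^{\lambda_j}$, where $\lambda_j=\lceil3\log_2j\rceil$. At most $j^3$ labels are needed up to index $j$, so all labels can be chosen distinct.

The following objects are determined by $U$.

- A *block* of type $\tau$ is a maximal run of zeros of length $k_\tau$.
- Two blocks of type $\tau=(j,v)$ are *linked* if their starting points differ by $m_j$ and no block of type $\tau$ lies between them. A *chain* is a maximal sequence of successively linked blocks.
- A *check* consists of any $j+1$ consecutive blocks of a chain of type $(j,v)$. Its *span* is the smallest interval containing these blocks. Between the blocks lie $j$ *spaces*, numbered from left to right.
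- The *support* of a check of type $\tau$ contains the two endpoints of its span. For each $s$, it also contains every maximal run of nonzero symbols that lies in the $s$-th space and spells $w(\tau,s)$. It contains no other positions.

Different checks have disjoint supports. Indeed, the first position of a block is the left endpoint of at most one check, and its last position is the right endpoint of at most one. A run spelling $w(\tau,s)$ determines $\tau$ and $s$, and the nearest block of type $\tau$ on its left must be the $s$-th block of the check. Note also that a check and its support can be read from $U$ on the span and its two neighboring positions.

Given $U$, color the chains independently. A chain of type $\tau$ is *odd* with probability $e^{-t_\tau}$, and *even* otherwise. Given $U$ and the colors, choose $V$ independently on each support, uniformly among the binary strings whose parity is the color of the chain. All remaining $V_i$ are independent fair bits.

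The construction commutes with the shift, so $X^*$ is stationary. Its entropy rate is positive, because that of $U$ is.

**Lemma 5:** $X^*\in\mathcal M(\gamma,b)$. In particular, $X^*$ is ergodic.

**Proof of Lemma 5:** Let $l$ be large, $A\in\sigma_{-\infty}^0$ and $B\in\sigma_l^\infty$.

On a proper subset of a support, the bits of $V$ are independent and fair, whatever the color. So the law of $V_{-\infty}^0$ given $U$ depends only on the checks with span in $(-\infty,0]$, their supports, and their grouping into chains. Hence $f_A=P(A\mid U)$ is a function of $U_{-\infty}^1$. Likewise $f_B=P(B\mid U)$ is a function of $U_{l-1}^\infty$. It follows that $E[f_Af_B]=P(A)P(B)$.

For the same reason, $A$ and $B$ are independent given $U$, unless one of the following events occurs.

- $E_1$: some chain has a check with span in $(-\infty,0]$ and a check with span in $[l,\infty)$.
- $E_2$: some check has span containing $[0,l]$ and support disjoint from $[1,l-1]$.

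Let $P'$ denote probability conditional on $U_{-\infty}^1$. Both $P(A\cap B\mid U)$ and $f_Af_B$ lie in $[0,f_A]$, so
$$|P(A\cap B)-P(A)P(B)|\le E[f_A1_{E_1\cup E_2}]\le P(A)\ \operatorname{ess\,sup}P'(E_1\cup E_2).\tag{9}$$

For $z\ge2$, let $C(\tau,z)$ be the event that a chain of type $\tau=(j,v)$ has a block starting at a nonpositive time and a block ending at $z$. Read backwards from $z$, such a chain prescribes $k_\tau$ zeros at the beginning of each period of length $m_j$. It thus forces $U=0$ on a fixed subset of $[2,z]$ of size at least $(z-1)k_\tau/m_j$. Hence
$$P'(C(\tau,z))\le e^{-\Gamma_{n_j}(z-1)}.\tag{10}$$

The event $E_1$ implies $C(\tau,z)$ for some $\tau$ and some $z$ with $l+n_j<z\le l+n_j+m_j$. By (10), (1) and $n_j\ge m_j$, each of these events has $P'$-probability at most
$$\min\{e^{-g_j},\ e^{-\gamma(l-1)^b}\}.\tag{11}$$

Next, let $Z$ be the event that $U=0$ throughout $[l/2,l]$. Then $P'(Z)\le e^{-\gamma l}$. On $E_2\setminus Z$, the check in question has some type $\tau$ and ends at some $z\in[l,2n_j]$, and its last block starts after $l/2$. Fix such $\tau$ and $z$. We claim that the bound (11) also holds for the event that this check exists and its support misses $[1,l-1]$.

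The zeros of the last block give the bound $e^{-g_j}$. For the other bound there are three cases.

- If $b=1$, it follows from (10), because $\Gamma_{n_j}=\gamma$.
- If $b<1$ and $g_j\ge\gamma l^b$, it follows from the bound $e^{-g_j}$.
- If $b<1$ and $g_j<\gamma l^b$, then $j=O(\log^2l)$ and $\lambda_j=O(\log\log l)$. Cut $[2,l/2]$ into intervals of length $\lambda_j+2$, discarding any remainder. Let $a\le0$ be the left endpoint of the span, which is determined by $\tau$ and $z$. The second position of each interval lies in $[a+(s-1)m_j,\,a+sm_j)$ for exactly one $s\in[1,j]$. If the check exists and $U$ spells $0\,w(\tau,s)\,0$ on that interval, then the support meets $[1,l-1]$. These spellings are independent events, each of probability $q^2((1-q)/2)^{\lambda_j}\ge(\log l)^{-C}$. So for large $l$, the probability that none occurs is at most $\exp(-l/(\log l)^{C+1})\le e^{-\gamma l^b}$.

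This proves the claim. For each $j$ we have used at most $3jn_j$ events that satisfy (11). Therefore, for every $\eta\in(0,1)$,
$$P'(E_1\cup E_2)\le e^{-\gamma l}+e^{-(1-\eta)\gamma(l-1)^b}\sum_{j\ge j_0}3jn_je^{-\eta g_j}.$$
The series converges, so (9) gives the required rate in the forward direction.

The time reversal of $X^*$ is given by the same construction, with $w(\tau,s)$ replaced by the reversal of $w(\tau,j+1-s)$. The backward direction therefore follows as well. ∎

**Lemma 6:** Let $t=t(n)\ge n$ and the positive integers $L=L(n)$ be of polynomial order. Then, for $X^*$,
$$P(\log R_{n,i}\ge t\text{ for all }1\le i\le L)\ge\exp\big(-(1+o(1))\,[\,t+\Gamma_n(L+2n)\,]\big).$$

**Proof of Lemma 6:** Let $j$ be the largest index with $n_j+2m_j\le n$. Then $n_j\sim n$ and $\sqrt j\sim\log n$. Put $v=\lceil j^{1/4}\log(t+2)\rceil$. Since $v=O(j^{3/4})$, the pair $\tau=(j,v)$ is a type for large $n$. Writing $m=m_j$ and $k=k_\tau$, we have
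$$t+2\le t_\tau=(1+o(1))t,\qquad 2\gamma k\sim\Gamma_nm,\qquad k=n^{b-o(1)}.\tag{12}$$

Let $K=\lceil(L+n)/m\rceil$. Let $F$ be the event that

- blocks of type $\tau$ start at $0,m,\dots,Km$ and nowhere else in $[0,Km]$;
- $U_{-m}\ne0$, so that the chain of these blocks begins at $0$;
- this chain is odd.

Prescribe the $K+1$ blocks and their nonzero neighbors. By (8), each of the $K$ intervals between them is then free of blocks of type $\tau$ with probability at least $\frac12$, independently of the others. Hence
$$\begin{aligned}
P(F)&\ge(1-q)\,[q^k(1-q)^2]^{K+1}\,2^{-K}e^{-t_\tau}\\
&\ge\exp\big(-(1+o(1))[t+\Gamma_n(L+2n)]\big).
\end{aligned}$$
The second line uses (12) and $(K+1)m\le L+2n$. It remains to show that, given $F$, the event in the lemma has probability at least $\frac12$.

Assume $F$. For $1\le i\le L$, let $a$ be the least multiple of $m$ with $a\ge i+2$. Then $a+n_j+k\le i+n\le Km$. So $W_i$ contains the span of the odd check starting at $a$, together with both neighboring positions. Suppose $W_{i-r}=W_i$ for some $1\le r<e^t$. Then an odd check of type $\tau$ also starts at $a-r$.

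If $r>a$, this check belongs to a different odd chain of type $\tau$, with a block starting in $(-e^t,0)$. There are at most $e^t$ chains of type $\tau$ with such a block, and colors are independent given $U$. The probability that one of them is odd is at most $e^{t-t_\tau}\le e^{-2}$. This bound covers all $i$ at once.

If $r\le a$, then $r\le L+n$. The $k-2$ interior positions $x$ of the block at $a$ lie in no support. Each such $V_x$ is a fair bit, given $U$, the colors and all earlier bits. So $V_x=V_{x-r}$ holds at all these positions with probability $2^{2-k}$. The sum over $i$ and $r$ is at most $L(L+n)2^{2-k}$, which tends to $0$ by (12).

The total is $e^{-2}+o(1)<\frac12$. ∎

**Proof of Theorem 2:** By Lemma 5, $X^*\in\mathcal M(\gamma,b)$.

For part 1, apply Lemma 6 with $L=Q$ and $t=(H+\epsilon+1)n$. On the event in that lemma, $J_n>H+\epsilon$. The exponent is $O(n)$, because $\Gamma_nQ=O(n)$.

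For part 2, fix $\epsilon'>\epsilon$ and put
$$t=\sqrt{\epsilon'nQ\,\Gamma_n}=\sqrt{\kappa\gamma\epsilon'n^bQ},\qquad L=\Big\lceil\sqrt{\epsilon'nQ/\Gamma_n}\,\Big\rceil .$$
Since $Q/n^{2-b}\to\infty$, we have $t/n\to\infty$, $t=o(Q)$, $L=o(Q)$ and $\Gamma_n(L+2n)\sim t$. The event in Lemma 6 therefore has probability at least $e^{-(2+o(1))t}$.

The event in (2) has probability at most $e^{-cQ}$, so removing it does not change this estimate. On what remains, for fixed small $\delta<H$ and large $n$,
$$J_n\ge\frac{tL}{nQ}+\Big(1-\delta-\frac LQ\Big)(H-\delta)>H+\epsilon,$$
because $tL\ge\epsilon'nQ$. Letting $\epsilon'\downarrow\epsilon$ gives
$$\limsup_{n\to\infty}\frac{-\log P(J_n>H+\epsilon)}{\sqrt{n^bQ}}\le2\sqrt{\kappa\gamma\epsilon}.$$
Theorem 1 supplies the matching bound on the lower limit. This proves Theorem 2, and with it Theorem 3. ∎

## V. Truncated Estimator for Entropy

In the proof of part 2 of Theorem 2, the error comes from a vanishing fraction of windows with very long recurrence times. This suggests limiting the search for a match.

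**Estimator:** Fix $\Lambda>\log|\mathcal A|$ and define
$$\bar J_n=\frac1{nQ}\sum_{i=1}^Q\min\{\log R_{n,i},\ \Lambda n\}.$$

**Proposition 1:** Let $X\in\mathcal M(\gamma,b)$, $\epsilon>0$ and $\log Q=o(n)$. Then, for some $c>0$ and all large $n$,
$$P(|\bar J_n-H|>\epsilon)\le e^{-c(n+Qn^{b-1})}.$$
For $X^*$, with $Q$ of polynomial order and $\epsilon<\Lambda-H$, this probability is at least $e^{-C(n+Qn^{b-1})}$ for some $C$ and all large $n$.

**Proof:** Since $\Lambda>H$, outside the events in Lemma 2, (2) and (3) we have
$$(1-\delta)\max\{H-\delta,0\}\le\bar J_n\le H+\delta+\delta\Lambda+o(1).$$
Taking $\delta$ small proves the upper bound. For the lower bound, apply Lemma 6 with $L=Q$ and $t=\Lambda n$. On the event in that lemma, $\bar J_n=\Lambda>H+\epsilon$. ∎

**Remark 3:** Let $Q$ be of polynomial order with $G=Q/n^{2-b}\to\infty$. The worst-case exponent has order $n\sqrt G$ for $J_n$ and order $nG$ for $\bar J_n$. In particular, under exponential mixing, the bound $e^{-cQ}$ fails in general for $J_n$ but holds for $\bar J_n$.

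## VI. Conclusion

We have found the exact worst-case large deviation exponent of the averaged recurrence time estimator over $\mathcal M(\gamma,b)$, for $Q$ of polynomial order with $Q/n^{2-b}\to\infty$. For exponential mixing it is asymptotic to $2\sqrt{\gamma\epsilon nQ}$. This confirms the conjecture of Jain and Bansal when $Q/n\to\infty$ and gives the limit of any further improvement under their hypotheses.

We have not determined the best constant when $Q=O(n^{2-b})$, or the worst case when $Q$ grows exponentially. The proof of Theorem 1 uses mixing in both directions, and we do not know the constant under forward mixing alone.

## Appendix

**Proof of Lemma 1:** By time reversal, it suffices to treat $A\in\sigma_{-\infty}^{\min I+n}$. Let $i_1$ be the first $i\in I$ with $W_i\in S$. Let $i_{h+1}$ be the first such $i$ with $i\ge i_h+D$, if there is one.

The event $A\cap\{i_h=i\}$ lies in $\sigma_{-\infty}^{i+n}$. Windows with index at least $i+D$ are measurable with respect to $\sigma_{i+n+d}^\infty$. Hence
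$$P(A,\ i_h=i,\ i_{h+1}\text{ exists})\le\theta\,P(A,\ i_h=i).$$
Sum over $i$ and iterate. The lemma follows because $N(I)>hD$ implies that $i_{h+1}$ exists. ∎

**Proof of Lemma 2:** Fix $d$ with $\phi(d)\le\frac18$. Let $n\ge d$, so that $D=n-1+d\le2n$. For a word $u$ with $P(u)>0$, put $T=\lceil D/P(u)\rceil$. Let $I$ be an interval of $T$ integers, let $S=\{u\}$, and put $p=P(N(I)\ge1)$.

If $p\le\frac14$, then Lemma 1 with $\theta=\frac38$ gives
$$D\le E\,N(I)\le D\sum_{h\ge0}P(N(I)>hD)\le\frac{Dp}{1-\theta}\le\frac{2D}5 .$$
This is impossible, so $p>\frac14$.

Consider the index intervals $[-2sT,\,-2sT+T-1]$ for $1\le s\le n^2Q$. Consecutive intervals are at least $D$ apart. So each misses $u$ with probability at most $\frac34+\frac18$, given that the earlier ones miss it. The probability that some word of positive probability is missed by all of its intervals is therefore at most
$$|\mathcal A|^n(7/8)^{n^2Q}\le e^{-nQ}$$
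for large $n$. Outside this event, whenever $W_i=u$ with $1\le i\le Q$,
$$R_{n,i}\le Q+2n^2QT\le\frac{9n^3Q}{P(u)}\le\frac{n^4Q}{P(u)}.\qquad∎$$

**Proof of Lemma 3:** Fix a small $\eta>0$, and choose $d$ with $\phi(d)\le\eta$. By the Shannon-McMillan-Breiman theorem [14], there is $k\ge d/\eta$ with $e^{-\eta k}\le\eta$ for which the set
$$\mathcal G=\{w\in\mathcal A^k:e^{-k(H+\eta)}\le P(w)\le e^{-k(H-\eta)}\}$$
has probability at least $1-\eta$.

Split $X_1^n$ into $h=\lfloor n/(k+d)\rfloor$ segments of length $k+d$ and a remainder. Let $B_s$ consist of the last $k$ symbols of segment $s$. Let $\nu_s$ be the law of $B_s$ given $X_{-\infty}^0,B_1,\dots,B_{s-1}$. By mixing, $\nu_s(\mathcal E)\le P(\mathcal E)+\eta$ for all $\mathcal E\subset\mathcal A^k$, almost surely.

Let $\mathcal G_s=\{w:\nu_s(w)>e^{-k(H-2\eta)}\}$, and call $s$ *bad* if $B_s\in\mathcal G^c\cup\mathcal G_s$. Since $|\mathcal G_s|\le e^{k(H-2\eta)}$, we have $P(\mathcal G\cap\mathcal G_s)\le e^{-\eta k}\le\eta$. So each $s$ is bad with conditional probability at most $3\eta$. The Azuma-Hoeffding inequality gives
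$$P(\text{more than }4\eta h\text{ indices are bad}\mid\sigma_{-\infty}^0)\le e^{-2\eta^2h}.\tag{13}$$
Note that $h\le\eta n$ and $n-hk\le\eta n+k+d$.

For part 1, count the words for which $B_s\notin\mathcal G$ holds for at most $4\eta h$ indices. For small $\eta$ and large $n$, their number is at most
$$2^h e^{hk(H+\eta)}|\mathcal A|^{4\eta hk+n-hk}\le e^{n(H+\delta/2)}.$$
Those among them with $P(u)<e^{-n(H+\delta)}$ have total probability at most $e^{-\delta n/2}$. Adding (13) proves part 1.

For part 2, we may assume $\delta\le H$, since otherwise $S$ is empty. Given the past, any value of $(B_1,\dots,B_h)$ with at most $4\eta h$ bad indices has probability
$$\prod_s\nu_s(B_s)\le e^{-(1-4\eta)hk(H-2\eta)}\le e^{-n(H-\delta/2)},$$
again for small $\eta$ and large $n$. The words of $S$ yield at most $e^{n(H-\delta)}$ such values, with total probability at most $e^{-\delta n/2}$. Adding (13) proves part 2. ∎

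**Proof of Lemma 4:** Let $\xi_i$ be the indicator of the event being counted. It is $\sigma_{-\infty}^{i+n}$-measurable. In both cases we have a bound
$$P(\xi_i=1\mid\sigma_{-\infty}^{i-n})\le\pi .$$

For (2), the equation $W_i=W_{i-r}$ determines $W_i$ from $r$ and $X_{-\infty}^i$, by periodic extension if $r<n$. So part 2 of Lemma 3 gives $\pi=e^{-c_1n}$. For (3), part 1 of Lemma 3 gives $\pi=e^{-c_1n}+\phi(n)\le e^{-c_2n^b}$.

In both cases $E\xi_i\le e^{-c_1n}$, so Markov's inequality gives
$$P\Big(\sum_{i=1}^Q\xi_i>\delta Q\Big)\le e^{-c_1n}/\delta.\tag{14}$$
This suffices when $Q<2n$.

For $Q\ge2n$, split $[1,Q]$ into residue classes modulo $2n$, each of size at most $Q/n$. Any $r$ prescribed indicators in one class all equal $1$ with probability at most $\pi^r$. If the total exceeds $\delta Q$, some class contains more than $\delta Q/(2n)$ ones. Hence
$$P\Big(\sum_{i=1}^Q\xi_i>\delta Q\Big)\le2n\,2^{Q/n}\,\pi^{\delta Q/(2n)}.$$
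For large $n$, this is at most $e^{-c_3Q}$ in the first case and $e^{-c_3Qn^{b-1}}$ in the second. Taking the geometric mean with (14) proves (2) and (3). ∎
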